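# Blind Deconvolution from Dilation Bias in Multi-reference Alignment

Claude

*Autonomous unpublished manuscript*

**Abstract.** In dilation multi-reference alignment (MRA), a signal is observed many times after a random translation, a random dilation and the addition of noise. The dilations bias the average bispectrum, and existing methods aim to remove this bias. We ask whether the bias carries information that undilated data lack. We show that it separates the signal from an unknown point spread function, which is impossible in classic MRA. If the dilation takes at least three values, the average bispectrum of the blurred copies determines every compactly supported signal, the dilation distribution and the bispectrum of the blur, up to trivial ambiguities. Two values are not enough. For uniform dilations of variance $\eta^2$ and suitable finite-dimensional signal classes, the minimax squared error from $M$ observations at noise level $\sigma\ge1$ has order $\min\{1,\sigma^6/(\eta^4M)\}$. Larger dilations therefore make the problem easier.

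## I. Introduction to Blurred MRA

Multi-reference alignment asks for a signal given many noisy, randomly translated copies of it. It is a tractable model for cryo-electron microscopy. At high noise the copies cannot be aligned, so one estimates a translation invariant such as the bispectrum and inverts it [4, 14]. Yin, Little and Hirn [17] carry out this program when the copies also vary in size.

**Model 1 (Dilation MRA).** For a real, compactly supported $f\in L^2(\mathbb R)$, the data are $y_j=f_j+\varepsilon_j$, $1\le j\le M$, where
$$f_j(x)=f\big((x-t_j)/S_j\big),\qquad S_j=1-\tau_j,$$
and

1. the pairs $(t_j,\tau_j)$ are independent copies of a pair $(t,\tau)$;
2. $\tau$ is uniform, with mean $0$ and variance $\eta^2\le 1/12$;
3. the $\varepsilon_j$ are white noises of variance $\sigma^2$ on the observation window, independent of each other and of the pairs.

The dilations bias the average of the bispectra of the $f_j$. In [17] this bias is removed when $\eta$ is known, following similar work on the power spectrum [7, 8]. In all three papers dilation is a nuisance. We ask whether its bias reveals anything that could not be learned without it.

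Real instruments blur their input, and the blur is often unknown. This suggests the following test of the question.

**Model 2 (Blurred dilation MRA).** With $f_j$ and $\varepsilon_j$ as in Model 1, the data are
$$y_j=h*f_j+\varepsilon_j,\qquad 1\le j\le M,$$
where

1. the point spread function $h$ is an unknown finite signed measure;
2. the window is a circle of length $N$, on which $h*f_j$ is periodized.

Periodization has no effect if the blurred copies fit in the window. When $\eta=0$, the data depend only on $h*f$, so no sample size suffices to recover $f$. We will see that the bias removes this obstruction. We first isolate it in a noiseless model, where the dilation distribution is also unknown.

**Model 3.** The data are $h*f_j$, $1\le j\le M$, where

1. $h$ is an unknown finite signed measure;
2. the $S_j$ are independent copies of a variable $S$ with $\mathbb ES=1$, whose unknown law has compact support in $(0,\infty)$;
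3. the translations are arbitrary.

Theorem 1 solves Model 3 from the average bispectrum alone, observed on any open set where it is nonzero. It assumes nothing about the smoothness or sign of $f$, the zeros of $\hat f$, or the regularity of the dilation law. Even without blur, it settles the identifiability part of a question raised in [17], namely whether the dilation distribution can be learned. Theorem 2 gives the minimax rate for Model 2, sharp in $\sigma$, $\eta$ and $M$ simultaneously.

Recent recovery guarantees for compactly supported signals [1, 12] concern translations only, where an unknown blur cannot be removed. The idea that a change of scale exposes a blur comes from imaging. Delbracio, Almansa, Morel and Musé [5] estimate a point spread function from two registered photographs taken at different distances. Michaeli and Irani [13] use patches that recur across scales. Both methods compare individual images, whereas we have only an average over unregistered copies of unknown sizes. Scanvic et al. [15] use scale invariance to invert a known blur.

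Several of our tools have precedents. Cancelling an unknown transfer function in a product of measurements is the principle of closure quantities [10]. Separating convolution factors by their complex zero sets goes back to [11]. Reading a signal off the edge of its triple correlation is used, without dilations, in [3]. The proof of Lemma 3 adapts the Wiman–Valiron method [6], and our lower bound uses the moment-matching method of [2].

Section II collects notation and tools. Sections III and IV treat Models 3 and 2, and Section V lists what remains open. The two longer lemmas are proved in the appendix.

## II. Notation and Preliminaries

We write $\hat f(\omega)=\int f(x)e^{-i\omega x}dx$ and use the symmetric form of the bispectrum,
$$Bf(\omega_1,\omega_2)=\hat f(\omega_1)\hat f(\omega_2)\hat f(-\omega_1-\omega_2).$$
The average bispectrum of the blurred copies is
$$g:=\mathbb E\,B(h*f_j)=Bh\cdot\mathbb E\big[S^3Bf(S\omega_1,S\omega_2)\big].\tag{1}$$
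Let $\mathcal S$ be the set of real, compactly supported $f\in L^2$ with $\int f=1$ and $\int xf=0$. We assume $f\in\mathcal S$ throughout; Remark 1 treats other signals. We write $\lesssim$ and $\asymp$ for inequality and equality up to constant factors.

Let $\mathcal E$ be the ring of Laplace transforms $U(w)=\int u(x)e^{wx}dx$ of compactly supported complex $u\in L^1$. For $U\neq0$, let $I(U)$ be the convex hull of the support of $u$. The *top* of a nonzero measure is the maximum of its support. We use two classical facts [9, Ch. XVI].

- **(T)** (Titchmarsh.) For nonzero measures with supports bounded above, the top of the convolution is the sum of the tops. In particular, $I(UV)=I(U)+I(V)$.
- **(C)** If $I(U)=[\alpha,\beta]$, then $r^{-1}\log|U(rw)|\to\max(\alpha\operatorname{Re}w,\beta\operatorname{Re}w)$ in $L^1_{\rm loc}(\mathbb C)$ as $r\to\infty$.

Let $F\in\mathcal E$ be the transform of $f$, so that $F(0)=1$ and $F'(0)=0$. Let $L>0$ be the length of $I(F)$, and put $F_s(z)=F(sz)$. Define
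$$\mathsf BF(z,w)=F(z)F(w)F(-z-w),\qquad G[F,\mu]=\int \mathsf BF_s\,d\mu(s).$$
All measures in the variable $s$ are finite, with compact support in $(0,\infty)$. If $\mu$ has top $b$, then $G[F,\mu]$ and its partial derivatives, as functions of $w$, are transforms of functions supported in $[-bL,bL]$.

Unless stated otherwise, $\mu(ds)=s^3\,\mathbb P(S\in ds)/\mathbb ES^3$ and $G=G[F,\mu]$. The expectation on the right of (1) is then $\mathbb ES^3\cdot G(-i\omega_1,-i\omega_2)$.

Finally, set
$$\Sigma\rho(z,w)=\rho(z)+\rho(w)+\rho(-z-w),\qquad \mathcal J=\partial_z(\partial_z-\partial_w),$$
so that $\mathcal J\Sigma\rho=\rho''(z)$.

**Lemma 1.**

(a) *If $\nu\ne0$ is a signed measure with top $b$, then $G[F,\nu](0,\cdot)$ is nonzero and $I(G[F,\nu](0,\cdot))=[-bL,bL]$.*

(b) *An entire quotient of two elements of $\mathcal E$ has exponential type. If it is bounded on $\mathbb R$, it is constant.*

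(c) *Let $\ell(w)=wF'(w)/F(w)$ and $\ell^{z}(w)=\ell(w)+\ell(-z-w)$. For fixed $z$, we have $r^{-1}\ell^{z}(rw)\to Lw$ as $r\to\infty$, in the sense of distributions on $\operatorname{Re}w>0$.*

*Proof.* (a) The function $F(w)F(-w)$ is the transform of the autocorrelation $A$ of $f$, which is even and has top $L$ by (T). So $G[F,\nu](0,\cdot)$ is the transform of the even function $\int s^{-1}A(x/s)\,d\nu(s)$. On $x>0$ this is a convolution in $\log x$, and (T) applies again.

(b) Let $Q\ne0$ be the quotient. By (C), the subharmonic functions $r^{-1}\log|Q(rw)|$ converge in $L^1_{\rm loc}$ to a continuous function that vanishes on the imaginary axis. By the sub-mean value inequality, $Q$ has exponential type and $\log|Q(\pm ir)|\le o(r)$. If $Q$ is bounded on $\mathbb R$, the Phragmén–Lindelöf principle bounds it in both half-planes.

(c) Let $I(F)=[\alpha,\beta]$. Applying $2\partial_w$ to (C) shows that $(F'/F)(rw)$ tends to $\beta$ on $\operatorname{Re}w>0$ and to $\alpha$ on $\operatorname{Re}w<0$, as distributions. A shift by $z/r$ does not change these limits. ∎

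## III. Signal Recovery for Model 3

We cancel the blur with the *hexagon ratio*
$$\mathcal Hg(z,w,u,v)=\frac{g(z,w+u)\,g(z+u,w+v)\,g(z+v,w)}{g(z+u,w)\,g(z+v,w+u)\,g(z,w+v)}.$$
The numerator and denominator contain the same first arguments, the same second arguments, and the same sums of arguments. So the bispectrum of a single function or measure has hexagon ratio $1$ wherever the ratio is defined. In particular, $\mathcal Hg$ does not depend on $h$, and $\mathcal Hg-1$ is due entirely to the dilation bias.

Let $\mathcal D$ be the corresponding alternating sum of six values, so that $\mathcal He^K=e^{\mathcal DK}$.

**Lemma 2.** *Let $K$ be analytic near the origin and invariant under permutations of $z,w,-z-w$. If $\mathcal DK=0$, then $K=\Sigma\rho$ near the origin, with $\rho$ analytic and $\rho'(0)=0$.*

*Proof.* We have $\partial_u\partial_v\mathcal DK=K_{zw}(z+u,w+v)-K_{zw}(z+v,w+u)$. Hence $K_{zw}$ depends only on $z+w$, and $K=\rho_1(z)+\rho_2(w)+\rho_3(-z-w)$. Average over the permutations, and note that $\Sigma$ annihilates $\rho(z)=z$. ∎

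The next lemma extracts the largest dilate from the average. It rules out cancellation between nearby scales, however $f$ oscillates near the ends of its support and however little mass $\mu$ has near its top.

**Lemma 3.** *Let $f\in\mathcal S$ and $X>0$, and let $\mu\neq0$ be any positive measure, with top $b$. There are a set $\mathcal R\subset(1,\infty)$ of lower logarithmic density at least $9/10$ and a positive function $Z(r)=e^{(bL+o(1))r}$ such that the following hold for every sequence $r_n\to\infty$ in $\mathcal R$.*

(a) *If $|w_n|=r_n$, then along a subsequence there are $c,a,a'\in\mathbb C$ with*
$$\frac1{Z(r_n)}\int\theta(s)F_s(w_n+w)F_s(-z-w_n-w)\,d\mu(s)\to c\,\theta(b)\,e^{az+a'w}\tag{2}$$
*for all $|z|<X$, all $w\in\mathbb C$, and all bounded measurable $\theta$ on $(0,b]$ that are continuous at $b$. The left side is $O(\sup|\theta|)$, uniformly for $|z|<X$ and bounded $w$.*

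(b) *The points $w_n$ can be chosen so that $c\ne0$.*

*Proof.* See Appendix A. ∎

Taking $\theta(s)=F_s(z)$ and using Montel's theorem gives, locally uniformly,
$$G(z,w_n+w)/Z(r_n)\to c\,F_b(z)\,e^{az+a'w}.\tag{3}$$

**Lemma 4.** *If $\mu$ is positive with infinite support, then $G(z_0,\cdot)\not\equiv0$ for every $z_0\in\mathbb C$.*

*Proof.* The analytic function $s\mapsto F(sz_0)$ has finitely many zeros on the support of $\mu$. So $\mu'=|F(sz_0)|\,\mu$ is nonzero; let $b'$ be its top. The phase $\theta(s)$ of $F(sz_0)$ has a limit of modulus one as $s\uparrow b'$. If $F(b'z_0)=0$, then $\mu'$ has no atom at $b'$, and we may define $\theta(b')$ as that limit. Apply Lemma 3 to $\mu'$ and $\theta$, with $X>|z_0|$. ∎

**Theorem 1.** *Let $(f,S,h)$ and $(\tilde f,\tilde S,\tilde h)$ be as in Model 3, with $f,\tilde f\in\mathcal S$. Suppose that their average bispectra agree, and are not identically zero, on an open set $\Omega\subset\mathbb R^2$. Assume that either*

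1. *the support of $S$ has at least three points, or*
2. *it has two points, and $\tilde S$ has the same law as $S$.*

*Then $\tilde f=f$, the laws of $\tilde S$ and $S$ agree, and $B\tilde h=Bh$ on $\Omega$.*

*Proof.* Tildes mark objects attached to the second triple, and $b,\tilde b$ are the tops of $\mu,\tilde\mu$. On a disc where $g\ne0$ the blurs cancel from the hexagon ratios. By analytic continuation,
$$\mathcal H\tilde G=\mathcal HG\tag{4}$$
as meromorphic functions on $\mathbb C^4$. Both $G$ and $\tilde G$ equal $1$ at the origin. Lemma 2 therefore gives, near the origin,
$$\tilde G=e^{\Sigma\rho}G,\qquad \rho(0)=\rho'(0)=0.\tag{5}$$

It suffices to prove that
$$\rho=0\quad\text{and}\quad \tilde F_{\tilde b}=F_b.\tag{6}$$
Indeed, Lemma 1(a) then shows that $\mu$ is the image of $\tilde\mu$ under $s\mapsto (b/\tilde b)s$. So $S$ has the law of $(b/\tilde b)\tilde S$, and taking means gives $b=\tilde b$. Thus $\tilde f=f$ and the laws agree. Since $G$ is nonzero on a dense subset of $(i\mathbb R)^2$, equation (1) gives $B\tilde h=Bh$ on $\Omega$.

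*Case 1: both supports are infinite.* By (5),
$$\rho''(z)=\mathcal J\log\tilde G-\mathcal J\log G.$$
The right side is an entire function divided by $G^2\tilde G^2$, and it is independent of $w$. By Lemma 4, for every $z$ the denominator is nonzero at some $w$. So $\rho$ extends to an entire function, and (5) holds on $\mathbb C^2$.

For fixed $z$, the function $e^{\Sigma\rho(z,\cdot)}$ has exponential type by Lemma 1(b). Hence $\rho(w)+\rho(-z-w)$ is affine in $w$. It is invariant under $w\mapsto-z-w$, so it is constant. Thus $\rho'(w)=\rho'(-z-w)$ for all $z,w$, and $\rho=0$.

Now $\tilde G=G$. Apply Lemma 3 to both triples with $X=1$. By the density bound, we may take $r_n\to\infty$ in $\mathcal R\cap\tilde{\mathcal R}$. After passing to a subsequence and possibly exchanging the triples, $\tilde Z(r_n)/Z(r_n)$ tends to some $\kappa\in[0,1]$. Choose $w_n$ by Lemma 3(b) for the first triple, and apply (3) to both:
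$$c\,F_b(z)e^{az}=\kappa\tilde c\,\tilde F_{\tilde b}(z)e^{\tilde az},\qquad c\ne0.$$
Comparing values and derivatives at $0$ gives $c=\kappa\tilde c$ and $a=\tilde a$. This proves (6).

*Case 2: one support is finite.* By symmetry, let $\mu=\sum_{i=1}^mp_i\delta_{s_i}$ with $b=s_1>\dots>s_m$ and $p_i>0$. We claim that (5), for positive measures of any total mass, forces
$$\tilde\mu=\sum_{i=1}^mp_i\delta_{\tilde s_i},\qquad \tilde s_1>\dots>\tilde s_m,\qquad \tilde F_{\tilde s_i}=e^\rho F_{s_i}\ \text{ near }0.\tag{7}$$
We use induction on $m$. Evaluating (5) at the origin shows that the total masses agree, which settles $m=0$.

Let $m\ge1$ and fix a small $z$. Consider the following functions of $w$:
$$Q=G^2\big[\mathcal J\log G-(\log F_b)''(z)\big],$$
$$\tilde Q=\tilde G^2\big[\mathcal J\log\tilde G-(\log F_b)''(z)-\rho''(z)\big].$$
Both lie in $\mathcal E$, because $G^2\mathcal J\log G=G\,\mathcal JG-G_z(G_z-G_w)$. By (5), $\tilde QG^2=Q\tilde G^2$.

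Expand $Q$ as a sum over pairs of atoms. The term for $(s_1,s_1)$ vanishes, since $\mathcal J\log\mathsf BF_b=(\log F_b)''(z)$. So either $Q=0$ or $I(Q)\subset(-2bL,2bL)$. Also $I(G(z,\cdot))=[-bL,bL]$, because $F_b(z)\ne0$. By (T), either $\tilde Q=0$ or $I(\tilde Q)\subset(-2\tilde b\tilde L,2\tilde b\tilde L)$.

Choose $w_n$ by Lemma 3(b) for $(\tilde F,\tilde\mu)$. Then $|\tilde G(z,w_n)|=e^{(\tilde b\tilde L+o(1))|w_n|}$, so $\tilde Q/\tilde G^2\to0$ along $w_n$. Computing the same limit from (3) gives
$$(\log\tilde F_{\tilde b})''(z)=(\log F_b)''(z)+\rho''(z).$$
This holds for all small $z$, so the normalizations at $0$ give $\tilde F_{\tilde b}=e^\rho F_b$.

It follows that (5) also holds for $\mu_1=\mu-p_1\delta_b$ and $\tilde\mu_1=\tilde\mu-p_1\delta_{\tilde b}$. Hence
$$\mathsf BF_b\cdot G[\tilde F,\tilde\mu_1]=\mathsf B\tilde F_{\tilde b}\cdot G[F,\mu_1].$$
Set $z=0$ and use Lemma 1(a) and (T). Either both measures vanish, or the top $\tilde b_1$ of $\tilde\mu_1$ satisfies $bL+\tilde b_1\tilde L=\tilde b\tilde L+s_2L$. In the latter case $\tilde b_1<\tilde b$. So $\tilde\mu_1$ is the restriction of $\tilde\mu$ to $(0,\tilde b)$, and is positive. The induction hypothesis now proves (7).

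Write $\log F=\sum_k\kappa_kz^k$ near $0$. Infinitely many $\kappa_k$ are nonzero. Otherwise $F$, having exponential type, would equal $1$, contrary to the Riemann–Lebesgue lemma. By (7),
$$\tilde\kappa_k(\tilde s_i^k-\tilde s_{i+1}^k)=\kappa_k(s_i^k-s_{i+1}^k),\qquad 1\le i<m.$$
If $m\ge3$, divide the equation for $i=2$ by the one for $i=1$, take $k$th roots, and let $k\to\infty$ with $\kappa_k\ne0$. This gives $\tilde s_2/\tilde s_1=s_2/s_1$. If $m=2$, that equality holds by assumption. In both cases the equation for $i=1$ becomes $\tilde\kappa_k\tilde s_1^k=\kappa_ks_1^k$ for all $k$. So $\tilde F_{\tilde b}=F_b$, and (7) gives $\rho=0$. ∎

**Remark 1.** Any nonzero real, compactly supported $f\in L^2$ equals $cf_0^{(k)}(\cdot-a)$ for some $f_0\in\mathcal S$. Replacing $f$ by $f_0$ in (1) amounts to multiplying $\hat h$ by a constant times $(i\omega)^k$ and reweighting the law of $S$ by $s^{3k}$. The proof uses only the continuity of $\hat h$. So, without normalizations, the ambiguities in $f$ are translation, dilation, scalar multiplication and differentiation.

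**Remark 2.** If $h$ and $\tilde h$ are compactly supported integrable functions, then $B\tilde h=Bh$ everywhere by analyticity. The bispectrum determines such a function up to translation [16], so the blur itself is recovered.

**Remark 3.** The number of dilation values in Theorem 1 is optimal. With one value, the signal and blur can be exchanged. For two unknown values, let $f$ be the indicator of $[-\frac12,\frac12]$ and compare:

- the signal $f$, with $S\in\{1,4\}$ and $\hat h(\omega)=\hat f(2\omega)$;
- the trapezoid with transform $\hat f(\omega)\hat f(2\omega)$, with $\tilde S\in\{1,2\}$ and $\tilde h=c\delta_0$.

In both cases $g$ is a positive combination of the bispectra associated with $\hat f(\omega)\hat f(2\omega)$ and $\hat f(2\omega)\hat f(4\omega)$. The two weights can be matched by choosing $c$ and the law of $\tilde S$. After rescaling so that $\mathbb ES=\mathbb E\tilde S=1$, one signal is still a box and the other a trapezoid.

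## IV. Signal Recovery for Model 2

We now add noise. As in the error bound of [17], $\eta$ is known. Write $g_{f,\eta}=\mathbb E[S^3Bf(S\,\cdot)]$. The data are equivalent to the Fourier coefficients
$$\hat y_j(\omega)=\hat h(\omega)e^{-i\omega t_j}S_j\hat f(S_j\omega)+\hat\varepsilon_j(\omega),\qquad\omega\in\tfrac{2\pi}N\mathbb Z.$$

Let $\mathcal F\subset\mathcal S$ be a compact convex subset of a finite-dimensional space, with more than one element. We assume:

**(A)** The supports of all members of $\mathcal F$ have the same convex hull. Near each endpoint of this interval, no member changes sign, and $|\tilde f|\le C|f|$ for all $f,\tilde f\in\mathcal F$.

This holds, for example, for continuous splines or trigonometric polynomials on a fixed interval that do not vanish at its endpoints. It still holds if all of them are multiplied by a fixed bounded window that is positive inside the interval.

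Fix any $W>0$ small enough that $|\hat f-1|\le1/10$ on $[-2W,2W]$ for all $f\in\mathcal F$. Call $h$ *admissible* if $1/2\le|\hat h|\le2$ at the grid frequencies in $[-W,W]$. Its phase there, and its values elsewhere, are unrestricted.

Let $\Omega_N$ be the set of points of $(0,W/4]^4$ with coordinates in $\frac{2\pi}N\mathbb Z$. Define
$$g^{\rm est}=\frac1M\sum_{j=1}^MBy_j,\qquad f^{\rm est}\in\operatorname*{argmin}_{\tilde f\in\mathcal F}\ \max_{\Omega_N}\big|\mathcal Hg^{\rm est}-\mathcal Hg_{\tilde f,\eta}\big|.\tag{8}$$
This estimator does not estimate $h$ and does not use $\sigma$. Its analysis needs a quantitative form of Theorem 1 that remains valid as $\eta\to0$.

**Lemma 5.** *There are $N_0$ and $c>0$, depending only on $\mathcal F$ and $W$, such that for all $N\ge N_0$, $0<\eta^2\le1/12$ and $f,\tilde f\in\mathcal F$,*
$$\max_{\Omega_N}|\mathcal Hg_{f,\eta}-\mathcal Hg_{\tilde f,\eta}|\ge c\,\eta^2\|f-\tilde f\|_2.$$

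*Proof.* See Appendix B. ∎

**Theorem 2.** *In Model 2, let $N\ge N_0$. For all $\sigma\ge1$, $0<\eta^2\le1/12$ and $M\ge1$,*
$$\inf_{f^{\rm est}}\ \sup\ \mathbb E\|f^{\rm est}-f\|_2^2\ \asymp\ \min\Big\{1,\frac{\sigma^6}{\eta^4M}\Big\}.$$
*The infimum is over all estimators. The supremum is over $f\in\mathcal F$, admissible $h$ and all translation laws. The constants depend only on $\mathcal F,W,N$, and the estimator (8) attains the rate.*

*Proof. Upper bound.* Let $\Delta$ be the maximum of $|g^{\rm est}-g|$ over the finitely many grid points with $\omega_1,\omega_2>0$ and $\omega_1+\omega_2\le W$. These include all points used in (8). At such a point, no two of $\omega_1,\omega_2,-\omega_1-\omega_2$ sum to zero. So every term of $By_j$ that contains noise has mean zero, and $\mathbb E\Delta^2\lesssim\sigma^6/M$.

By the choice of $W$ and admissibility, $|g|$ is bounded above and below at these points. If $\Delta$ is less than a small constant, it follows that $\max_{\Omega_N}|\mathcal Hg^{\rm est}-\mathcal Hg|\lesssim\Delta$. Since $\mathcal Hg=\mathcal Hg_{f,\eta}$, Lemma 5 and (8) give
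$$\|f^{\rm est}-f\|_2\lesssim\Delta/\eta^2.$$
For larger $\Delta$ this holds because $\mathcal F$ is bounded. Boundedness also gives the constant term in the minimum.

*Lower bound.* Take distinct $f^{0},f^{1}\in\mathcal F$, and set $f^\epsilon=f^0+\epsilon(f^1-f^0)$ for $0\le\epsilon\le1$. Let $t$ be uniform on the circle and independent of $S$. At grid frequencies with $|\omega|\le W$, put
$$\hat h^\epsilon(\omega)=\frac{|\hat f^\epsilon(\omega)|}{\hat f^\epsilon(\omega)}\Big(\mathbb E|S\hat f^\epsilon(S\omega)|^2\Big)^{-1/2},$$
and put $\hat h^\epsilon=0$ at the other grid frequencies. A real trigonometric polynomial on $[0,N]$ has these values, and it is admissible.

Only the frequencies in $[-W,W]$ carry information. In the real orthonormal Fourier basis, they form a bounded random vector plus $\mathcal N(0,\sigma^2I)$ noise. The noiseless coefficient at $\omega=0$ is $S/(\mathbb ES^2)^{1/2}$. The others have mean zero and mean square one, and a product of two coefficients has mean zero unless their frequencies cancel. So the first two moments do not depend on $\epsilon$.

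Subtract the common mean, call the resulting noiseless vector $Y$, and let $T_k(\epsilon,\eta)=\mathbb EY^{\otimes k}$. Write $S=1-\eta V$, with $V$ uniform, centered and of variance one. Then $Y$ and its derivatives in $(\epsilon,\eta)$ up to order three are uniformly bounded. Hence $\|\partial_\epsilon\partial_\eta^2T_k\|\le C^k$.

At $\eta=0$ the noiseless coefficients equal $e^{-i\omega t}$, so $T_k(\epsilon,0)$ is independent of $\epsilon$. Also $T_k$ is even in $\eta$. Taylor's formula gives
$$\|T_k(\epsilon,\eta)-T_k(0,\eta)\|\le C^k\epsilon\eta^2.$$

Let $p_\epsilon$ be the density of a centered observation, and let $\phi_\sigma$ be the noise density. Jensen's inequality gives $p_0\gtrsim\phi_\sigma$. Expanding the identity
$$\int\frac{\phi_\sigma(y-a)\phi_\sigma(y-a')}{\phi_\sigma(y)}\,dy=e^{\langle a,a'\rangle/\sigma^2}$$
in a power series, we obtain
$$\chi^2(p_\epsilon\,\|\,p_0)\lesssim\int\frac{(p_\epsilon-p_0)^2}{\phi_\sigma}=\sum_{k\ge3}\frac{\|T_k(\epsilon,\eta)-T_k(0,\eta)\|^2}{\sigma^{2k}k!}\lesssim\frac{\epsilon^2\eta^4}{\sigma^6}.$$
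Choose $\epsilon^2=c\min\{1,\sigma^6/(\eta^4M)\}$ with $c$ small. The two laws of the full sample are then within total variation distance $1/2$. Le Cam's two-point bound gives risk $\gtrsim\epsilon^2\|f^1-f^0\|_2^2$. ∎

**Remark 4.** In the bispectrum error bound of [17], dilation contributes the term $\eta^2/M$, which grows with $\eta$. With an unknown blur the dependence is reversed: a fixed small error requires $M\asymp\sigma^6/\eta^4$ observations.

## V. Conclusion

The dilation bias of the bispectrum survives any blur, and it determines both the signal and the dilation law. Random dilations thus allow a blind deconvolution that classic MRA cannot perform, at a sample cost proportional to $\sigma^6/\eta^4$.

Theorem 1 is nonparametric. Theorem 2 assumes a finite-dimensional signal class, a known $\eta$ and a sufficiently long window, and its constants come from compactness. We have not tested the nonconvex estimator (8) numerically. Explicit constants, an efficient algorithm and rates over smoothness classes remain open. The lower bound uses uniform cyclic translations, and more concentrated translations may permit a smaller power of $\sigma$, as in [1].

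## References

[1] O. Al-Ghattas, A. Little, D. Sanz-Alonso, M. Sweeney. Functional multi-reference alignment via deconvolution. arXiv:2506.12201.

[2] A. S. Bandeira, J. Niles-Weed, P. Rigollet. Optimal rates of estimation for multi-reference alignment. *Math. Stat. Learn.* 2, 2020.

[3] T. Bendory, N. Boumal, W. Leeb, E. Levin, A. Singer. Multi-target detection with application to cryo-electron microscopy. *Inverse Problems* 35, 2019.

[4] T. Bendory, N. Boumal, C. Ma, Z. Zhao, A. Singer. Bispectrum inversion with application to multireference alignment. *IEEE Trans. Signal Process.* 66, 2018.

[5] M. Delbracio, A. Almansa, J.-M. Morel, P. Musé. Subpixel point spread function estimation from two photographs at different distances. *SIAM J. Imaging Sci.* 5, 2012.

[6] W. K. Hayman. The local growth of power series: a survey of the Wiman–Valiron method. *Canad. Math. Bull.* 17, 1974.

[7] M. Hirn, A. Little. Wavelet invariants for statistically robust multi-reference alignment. arXiv:1909.11062.

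[8] M. Hirn, A. Little. Unbiasing procedures for scale-invariant multi-reference alignment. arXiv:2107.01274.

[9] L. Hörmander. *The Analysis of Linear Partial Differential Operators II*. Springer, 1983.

[10] R. C. Jennison. A phase sensitive interferometer technique for the measurement of the Fourier transforms of spatial brightness distributions of small angular extent. *Mon. Not. R. Astron. Soc.* 118, 1958.

[11] R. G. Lane, R. H. T. Bates. Automatic multidimensional deconvolution. *J. Opt. Soc. Am. A* 4, 1987.

[12] A. Little, D. Sanz-Alonso, M. Sweeney, R. Yang. Functional multi-target detection via bispectrum inversion. arXiv:2605.31579.

[13] T. Michaeli, M. Irani. Blind deblurring using internal patch recurrence. *ECCV*, 2014.

[14] A. Perry, J. Weed, A. S. Bandeira, P. Rigollet, A. Singer. The sample complexity of multi-reference alignment. arXiv:1707.00943.

[15] J. Scanvic, M. Davies, P. Abry, J. Tachella. Scale-equivariant imaging: self-supervised learning for image super-resolution and deblurring. arXiv:2312.11232.

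[16] J. I. Yellott, G. J. Iverson. Uniqueness properties of higher-order autocorrelation functions. *J. Opt. Soc. Am. A* 9, 1992.

[17] L. Yin, A. Little, M. Hirn. Bispectrum unbiasing for dilation-invariant multi-reference alignment. arXiv:2402.14276.

## Appendix

### A. Proof of Lemma 3

In this proof we write $r=e^t$ and $s=e^u$. Put
$$\Phi(w,\xi)=F(w)F(-w-\xi),\qquad\lambda(t)=\log\max_{|w|=e^t,\ |\xi|\le bX}|\Phi(w,\xi)|.$$
The function $\lambda$ is nondecreasing, and it is convex by the three circles theorem. We have $|\Phi|\lesssim e^{L|w|}$ for $|\xi|\le bX$, and (C) gives the matching lower bound on $\lambda$. So $\lambda(t)\sim Le^t$. By convexity, the right derivative satisfies $\lambda'(t)\sim Le^t$.

Define
$$Z(e^t)=\int e^{\lambda(t+u)}d\mu,\qquad d\mu_t=\frac{e^{\lambda(t+u)}}{Z(e^t)}\,d\mu.$$
Then $\log Z(r)\sim bLr$, and $\mu_t$ concentrates at $s=b$ as $t\to\infty$. For $t'>t$, convexity makes $d\mu_{t'}/d\mu_t$ nondecreasing in $u$. So $\mu_t$ is stochastically increasing in $t$. In particular, the mean $m(t)$ and the smallest median $q=q(t)$ of $u$ under $\mu_t$ are bounded and nondecreasing. Put $t^*=t+q(t)$.

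*Step 1: choice of radii.* Let $\mathcal R$ consist of the $e^t$, $t>1$, such that for all $0<v\le1$,
$$m(t+v)-m(t-v)\le t^{-1/2}v,\qquad\lambda'(t^*+v)-\lambda'(t^*-v)\le Ae^{t^*}v,\tag{9}$$
where $A$ is a large constant. We apply the weak-type Hardy–Littlewood maximal inequality to the measures $dm$ and $d\lambda'$.

Since $dm$ is finite, the first condition fails on a subset of $[1,T]$ of measure $O(\sqrt T)$. Since $d\lambda'$ has mass $O(e^k)$ on $[k-1,k+2]$, the second fails for a set of $t^*\in[k,k+1]$ of measure $O(1/A)$. The map $t\mapsto t^*$ does not decrease distances, and it moves points by a bounded amount. So for large $A$ the set $\mathcal R$ has the required density.

From now on $e^t\in\mathcal R$ and $t\to\infty$. Set
$$\nu=\lambda'(t^*),\qquad\Gamma(v)=\lambda(t^*+v)-\lambda(t^*)-\nu v\ge0,$$
and define $\delta>0$ by $\Gamma(\delta)+\Gamma(-\delta)=1$. Since $\lambda(t)\sim Le^t$, we have $\delta\to0$. Convexity gives
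$$\Gamma(v)\le|v|/\delta\quad(|v|\le\delta),\qquad\lambda'(t^*+\delta)-\lambda'(t^*-\delta)\ge1/\delta.\tag{10}$$
By (9),
$$\Gamma(v)\le Ae^{t^*}v^2\quad(|v|\le1),\qquad\text{and hence }\ \delta\gtrsim e^{-t/2}.\tag{11}$$

*Step 2: $(u-q)/\delta\to0$ in $\mu_t$-probability.* Let $U_+$ and $U_-$ be independent, distributed as $u$ under $\mu_{t+2\delta}$ and $\mu_{t-2\delta}$. Up to a constant, their log likelihood ratio is the nondecreasing function
$$\psi(u)=\lambda(t+2\delta+u)-\lambda(t-2\delta+u).$$
Symmetrizing their joint law gives
$$\mathbb E[U_+-U_-]=\mathbb E\Big[|U_+-U_-|\tanh\tfrac12|\psi(U_+)-\psi(U_-)|\Big].$$
By (9), the left side is at most $2\delta t^{-1/2}$.

Let $\chi(u)$ be $(u-q)/\delta$ truncated to $[-1,1]$. By (10), $\psi'\ge1/\delta$ on $[q-\delta,q+\delta]$. So both $|u-u'|/\delta$ and $|\psi(u)-\psi(u')|$ are at least $|\chi(u)-\chi(u')|$. It follows that
$$\mathbb E\big(\chi(U_+)-\chi(U_-)\big)^2\lesssim t^{-1/2}.$$
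By stochastic ordering, $\mathbb P(U_-\le q)\ge1/2$. The last expectation is therefore at least
$$\tfrac12\,\mathbb E\max(\chi(U_+),0)^2\ \ge\ \tfrac12\int\max(\chi,0)^2\,d\mu_t.$$
The negative part of $\chi$ is bounded in the same way, using $\mathbb P(U_+\ge q)\ge1/2$. Hence $\int\chi^2d\mu_t\to0$.

*Step 3: proof of (a).* Take $e^t=r_n$ and $Y=e^qw_n$, so that $|Y|=e^{t^*}$. Define
$$\Theta_n(\zeta,\xi)=\Phi(Ye^\zeta,\xi)\,e^{-\nu\zeta-\lambda(t^*)}.$$
For $|\xi|\le bX$,
$$|\Theta_n(\zeta,\xi)|\le e^{\Gamma(\operatorname{Re}\zeta)}.\tag{12}$$
By (10) and the Schwarz lemma,
$$|\Theta_n(\zeta,\xi)-\Theta_n(0,\xi)|\le2e|\zeta|/\delta\qquad(|\zeta|\le\delta).\tag{13}$$
Pass to a subsequence along which $\nu/w_n\to a'$ and $\Theta_n(0,\cdot)\to\varphi$ locally uniformly in $|\xi|<bX$.

For bounded $w$, write $w_n+w=w_ne^\gamma$ with $\gamma=O(e^{-t})$. Then $\gamma=o(\delta)$ by (11), and $\nu\gamma\to a'w$. The left side of (2) equals
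$$\int\theta(s)\,\Theta_n(u-q+\gamma,sz)\,e^{\nu\gamma-\Gamma(u-q)}\,d\mu_t.$$
The integrand has modulus at most
$$\sup|\theta|\cdot e^{\lambda(t+u+|\gamma|)-\lambda(t+u)}=O(\sup|\theta|).$$
By Step 2, (10) and (13), it converges in $\mu_t$-probability to $\theta(b)\varphi(bz)e^{a'w}$. The integral has the same limit.

It remains to identify $\varphi$. The definition of $\Phi$ gives
$$\Phi(Y,\xi+\xi')\,\Phi(Y+\xi,0)=\Phi(Y,\xi)\,\Phi(Y+\xi,\xi').$$
By (13), $e^{-\lambda(t^*)}\Phi(Y+\xi,\xi')\to e^{a'\xi/b}\varphi(\xi')$. Hence $\varphi(\xi+\xi')\varphi(0)=\varphi(\xi)\varphi(\xi')$ near $0$. So $\varphi(bz)=ce^{az}$ with $c=\varphi(0)$.

*Step 4: proof of (b).* Choose $Y$ and $\xi_n$ attaining the maximum that defines $\lambda(t^*)$, and put $w_n=e^{-q}Y$. Then $|\Theta_n(0,\xi_n)|=1$. Let $R=|Y|$ and
$$V(w)=\frac{F(-Y-\xi_n-w)}{F(-Y-\xi_n)}.$$
Since $|\Theta_n(0,0)|=|V(-\xi_n)|$, it suffices to bound this value from below.

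For $\varrho\le R/4$, each zero of $V$ in $|w|\le\varrho$ gives a zero $\zeta=\log(1+w/Y)$ of $\Theta_n(\cdot,\xi_n)$ in $|\zeta|\le4\varrho/(3R)$. Apply Jensen's formula on the disc of $e$ times this radius, which is less than $1$. By (11) and (12), there are $O(\varrho^2/R)$ such zeros, counted with multiplicity. So the zeros $z_k$ of $V$ in $|w|\le R/4$ satisfy
$$|z_k|\gtrsim\sqrt R,\qquad\sum_k|z_k|^{-1}\lesssim1.\tag{14}$$

Since $F$ has exponential type and $|\Phi(Y,\xi_n)|\ge1$, we have $\log|V|\le CR$ on $|w|\le R/2$. The same bound holds for $V_0=V/\prod_k(1-w/z_k)$, because each factor has modulus at least one on $|w|=R/2$.

The function $V_0$ has no zeros in $|w|\le R/4$, and $V_0(0)=1$. The Borel–Carathéodory inequality gives $|\log V_0(w)|\lesssim|w|$ for $|w|\le R/8$. Together with (14) and $|\xi_n|\le bX$, this gives $|V(-\xi_n)|\gtrsim1$. Hence $c\ne0$. ∎

### B. Proof of Lemma 5

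The function $g_{f,\eta}$ is smooth in $f$, $\eta$ and the frequencies, and it is bounded away from zero at the frequencies under consideration. It is even in $\eta$ and equals $Bf$ at $\eta=0$. Therefore
$$\Lambda(f,\eta)=\eta^{-2}(\mathcal Hg_{f,\eta}-1)\in C([0,W/4]^4)$$
extends smoothly to $\eta=0$.

We claim that for each $\eta\in[0,12^{-1/2}]$, the map $\Lambda(\cdot,\eta)$ is injective on $\mathcal F$, and its derivative is injective on the span of $\mathcal F-\mathcal F$.

The claim implies the lemma. Otherwise there are $N_n\to\infty$, $\eta_n$ and $f_n\ne\tilde f_n$ with
$$\max_{\Omega_{N_n}}|\Lambda(f_n,\eta_n)-\Lambda(\tilde f_n,\eta_n)|=o(\|f_n-\tilde f_n\|_2).$$
Pass to a subsequence along which $\eta_n$, $f_n$, $\tilde f_n$ and $(f_n-\tilde f_n)/\|f_n-\tilde f_n\|_2$ converge. The grids become dense in $[0,W/4]^4$. If the limits of $f_n$ and $\tilde f_n$ differ, injectivity fails. If they agree, injectivity of the derivative fails.

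To prove the claim, we pass to the variables $z,w$ by analytic continuation. A dot denotes the derivative in a direction $\dot f$ in the span of $\mathcal F-\mathcal F$. Thus $\dot F(0)=\dot F'(0)=0$. As real $w\to\pm\infty$, the integral defining $F(w)$ is dominated by a neighborhood of one endpoint. By (A), in each of these limits,
$$F(w)\text{ eventually has a fixed sign},\qquad|\dot F(w)|\lesssim|F(w)|.\tag{15}$$

*The case $\eta>0$.* The proof of Theorem 1 deduces $\tilde f=f$ from (4) alone. This gives injectivity.

Suppose that $\dot\Lambda=0$, so that $\mathcal D(\dot G/G)=0$. By Lemma 2, $\dot G=G\,\Sigma\rho$ near the origin, with $\rho(0)=\rho'(0)=0$. Since $\rho''=\mathcal J(\dot G/G)$, Lemma 4 shows as before that $\rho$ is entire.

Fix a small real $z$, so that $F_s(z)\ge1/2$ on the support of $\mu$. By (15), for large real $|w|$ the integrand of $G$ has one sign and dominates the integrand of $\dot G$, up to a constant. So the entire function $\dot G(z,\cdot)/G(z,\cdot)$ is bounded on $\mathbb R$. By Lemma 1(b) it is constant. Hence $\rho'(w)=\rho'(-z-w)$ for all small real $z$, which gives $\rho=0$ and $\dot G=0$.

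Each homogeneous Taylor term of $\dot G$ is a positive multiple of the corresponding term of $\mathsf BF\cdot\Sigma(\dot F/F)$. Thus $\Sigma(\dot F/F)=0$. Applying $\mathcal J$ gives $(\dot F/F)''=0$, and so $\dot F=0$.

*The case $\eta=0$.* Write $s^3\mathsf BF_s=e^{\phi(s)}$ near the origin. Then
$$\log\mathbb E\,e^{\phi(S)}=\phi(1)+\tfrac{\eta^2}2\big(\phi''(1)+\phi'(1)^2\big)+O(\eta^4),\qquad\phi'(1)=3+\Sigma\ell,$$
with $\ell$ as in Lemma 1(c). The operator $\mathcal D$ annihilates every function of the form $\Sigma\rho$. Hence $\Lambda(f,0)=\mathcal DK_f$, where
$$K_f(z,w)=\ell(z)\,\ell^z(w)+\ell(w)\,\ell(-z-w).$$

Let $K$ be either $K_f-K_{\tilde f}$ or $\dot K_f$, and suppose that $\mathcal DK=0$. By Lemma 2, the meromorphic function $\mathcal JK$ is independent of $w$. Suppose that for generic $w$ and some $k\ge1$,
$$K=c(w)(z-z_0)^{-k}+O(|z-z_0|^{1-k}).$$
The coefficient of $(z-z_0)^{-k-2}$ in $\mathcal JK$ is $k(k+1)c(w)$. So *$c(w)$ must be constant*.

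First let $K=K_f-K_{\tilde f}$. Suppose that $F$ and $\tilde F$ vanish to orders $m,\tilde m\ge0$ at $z_0\ne0$. With $k=1$, the coefficient is $z_0(m\ell^{z_0}-\tilde m\tilde\ell^{z_0})$. Since it is constant, Lemma 1(c) gives $mL=\tilde m\tilde L$. By (A), $L=\tilde L$, so $m=\tilde m$. Thus $\tilde F/F$ is entire and has no zeros. By Lemma 1(b) it is the exponential of an affine function, and the normalization gives $\tilde F=F$.

Finally let $K=\dot K_f$, and note that $\dot\ell(z)=z(\dot F/F)'(z)$. Suppose that $\dot F/F$ has a pole at $z_0$, which is necessarily nonzero. Then $\dot\ell$ has a pole of order $k\ge2$ there, while $\ell$ has only simple poles. So $c(w)$ is a nonzero multiple of $\ell^{z_0}(w)$, which is not constant by Lemma 1(c). This contradiction shows that $\dot F/F$ is entire. By (15) and Lemma 1(b) it is constant, and it vanishes at $0$. Hence $\dot f=0$. ∎
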